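# Aggregation Weights Are Optimal Among All Lightweight Methods for Unknown Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning methods for uncontrolled participation often store one model-sized vector per client. Lightweight methods such as FedAU instead weight each client's updates according to its participation history. We ask whether any other use of small memory can do better. For the problem of aggregating gradients, we prove that the answer is no. With $N$ independent clients of unknown types, arbitrary dependence over time, and dimension $d$, the best error of any algorithm with $o(Nd)$ bits of memory is asymptotically that of the best weight rule, including the constant. When clients share one participation law, we give the optimal rule and its error in closed form. For arbitrarily correlated participation that recurs over $K$ periods, we show that memory for $M$ vectors inflates the worst-case error by a factor of order $(N/M)^{1/K}$, up to logarithmic factors in the memory. A new rule based on discounted participation counts attains this bound. On nonconvex problems, it matches the round complexity of a method that stores $N$ vectors, while storing only $O(\log\log N)$. It pays one extra additive term, which we prove necessary.

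## 1 Introduction

In federated learning (FL), a server and $N$ clients seek a minimizer $x\in\mathbb R^d$ of
$$f(x):=\frac1N\sum_{n=1}^N F_n(x).\tag{1}$$
Only client $n$ can compute stochastic gradients of $F_n$, and it does so in rounds that the server neither chooses nor foresees.

**Memory or Weights.** Plain averaging favors clients that appear often. One remedy keeps a vector for each client, at a memory cost of order $Nd$. Wang & Ji (2024) asked whether this cost can be avoided. Their algorithm, FedAU, multiplies each update by a scalar computed from that client's participation history. They proved convergence for Bernoulli participation and left more general processes open.

Weights are only one way to use a small memory. An algorithm could also sketch gradients, cluster clients, or store vectors for selected clients. We therefore ask:

*What is the best accuracy that **any** lightweight method can reach under general, unknown participation, and which method reaches it?*

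**Our Contributions.**

1. We prove that *history-based weights are asymptotically optimal for aggregation among all algorithms with $o(Nd)$ bits* (Theorem 1). The minimax error is the value of a game involving a single client.
2. We *solve this game for every single participation law* (Theorem 2). The lightweight error is given by a nested harmonic mean, and the full-memory error by an ordinary one. They differ polynomially even when clients simply leave at a constant rate.
3. We introduce FedDC, a rule based on **d**iscounted **c**ounts that needs no stochastic model of participation. It attains the *optimal trade-off among error, memory and recurrence* (Theorem 3).
4. For nonconvex objectives and recurring participation, we show that *small memory has only a one-time cost* relative to the guarantee of Malenia SGD, and that this cost is unavoidable (Theorem 4).

**Related Work.** MIFA (Gu et al., 2021), FedVARP (Jhunjhunwala et al., 2022) and FedSUM (You & Pu, 2025) keep a vector per client. So do Malenia SGD (Tyurin & Richtárik, 2023; Tyurin, 2025) and Ringleader ASGD (Maranjyan & Richtárik, 2025), whose variance depends on the harmonic mean of the clients' sample counts. The lower bounds in this literature do not restrict memory.

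Among weighting methods, Sun et al. (2025) treat a Markov model of participation. Xiang et al. (2026) allow time-varying probabilities, assuming independence across rounds and clients and keeping a model at each client. To our knowledge, no earlier work compares weight rules with all small-memory algorithms.

Our lower bounds use the van Trees inequality (Gill & Levit, 1995) and the bound of Barnes et al. (2020) on the Fisher information of a quantized Gaussian. Wu et al. (2026) use such tools for streaming estimation of a single mean. The new step here is to perturb the objectives in a direction that depends on *future* participation, chosen as the dual solution of the weight problem. Theorem 1 is similar in spirit to the universality of linear sketches (Li et al., 2014). The exponent $1/K$ recalls multi-pass streaming (Munro & Paterson, 1980).

## 2 Lightweight Algorithms and Pluggable Weights

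Let $\mathbb 1_t^n\in\{0,1\}$ indicate whether client $n$ participates in round $t\in\{1,\dots,T\}$. We call this array the *pattern*. A participating client answers one query $x$ with a stochastic gradient $g_n(x)$.

An **$S$-bit algorithm** carries a state $Z_t\in\{0,1\}^S$ between rounds. The state includes everything gradient-dependent that the server or any client stores. The queries and the new state may be arbitrary measurable functions of the old state, the answers received in this round, the pattern through this round, and a random seed. The output $\hat x$ depends on $Z_T$, the pattern and the seed. Computation and participation records are thus free. We call the algorithm *lightweight* if $S=o(Nd)$.

A **weight rule** has the form used by Wang & Ji (2024):
$$w_t=\mathbb 1_t\,\omega_t(\mathbb 1_1,\dots,\mathbb 1_{t-1}),\qquad a:=\sum_{t=1}^T w_t,$$
where the functions $\omega_t$ are real-valued. Client $n$ applies the rule to its own history, obtaining $w_t^n$ and $a_n$.

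> **Algorithm 1: Weighted aggregation at a point $x$**
> 1. Set $Y\leftarrow0$.
> 2. In each round $t$, set $Y\leftarrow Y+\frac1N\sum_n w_t^n g_n(x)$.
> 3. Return $Y$ as an estimate of $\nabla f(x)$.

We call $Y$ an *accumulator*. Our upper bounds on the estimation error hold for general objectives. Our lower bounds hold already for the quadratics
$$F_n(x)=\tfrac L2\|x\|^2-\langle\theta_n,x\rangle,\qquad \|\nabla f(0)\|\le G.\tag{2}$$
For these, aggregation and optimization are the same problem, because $\hat x=-Y/L$ satisfies $\nabla f(\hat x)=\nabla f(0)-Y$.

**Theorem 1 (Optimality of weights, informal).** *For many independent clients, no lightweight algorithm has a smaller worst-case error on (2) than a normalized version of Algorithm 1 with the best weight rule.*

The formal statement is in Section 4. All proofs are in Appendix B.

## 3 FedDC: Weights from Discounted Participation Counts

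**Intuition.** Algorithm 1 is unbiased if every client spends a total weight of one. Its variance is small if each client spreads that weight over many rounds.

**Problem 1 (Goal of weight selection, informal).** *Choose weights online so that $\sum_t w_t^n=1$ for all $n$ and $\sum_{n,t}(w_t^n)^2$ is as small as possible.*

**Technical Challenge.** A client that spends slowly may become unavailable before it finishes. A client that spends quickly wastes its later samples. Storing a sum for each client avoids this choice, since the sums can be rescaled afterwards. In a shared accumulator, one client's contribution cannot be rescaled separately.

**Key Idea.** Divide time into $K$ periods of $P$ rounds. Each client keeps a participation count and discounts it once per period. Its weight is proportional to the increase in the *logarithm* of this count. These increases telescope, so their total depends only on the initial and final counts. The discount can then be chosen to make every client finish. Wang & Ji (2024) mention exponential forgetting as a practical option for their interval estimator.

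**Online Algorithm.**

> **Algorithm 2: FedDC at one client**, with inputs $K$, $P$, $r\ge1$, $c_0>0$
> 1. Set $c\leftarrow c_0$, $y\leftarrow1$ and $\beta\leftarrow e\,r^{1/K}$.
> 2. At the start of each period, set $c\leftarrow c/\beta$.
> 3. When participating, use the weight $w=\min\{y,\ \frac1K\ln(1+1/c)\}$. Then set $y\leftarrow y-w$ and $c\leftarrow c+1$.

**Compatibility with Secure Aggregation.** Each client stores two scalars and scales its own gradient. The server needs only the sum of the resulting messages.

## 4 Convergence Analysis

**Assumption 1.** Each $F_n$ is $L$-smooth, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** Given the pattern and all earlier answers, each $g_n(x)$ has mean $\nabla F_n(x)$ and variance at most $\sigma^2$.

**Assumption 3.** $\|\nabla F_n(x)-\nabla f(x)\|\le\delta$ for all $n$ and $x$.

**Assumption 4.** Participation satisfies one of the following.

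- **Option 1: Independent clients of unknown types.** Let $\mathcal L$ be any finite set of laws on $\{0,1\}^T$. Clients draw their sequences independently, client $n$ from an unknown law $\lambda_n\in\mathcal L$. The vector of type fractions lies in a given closed convex set $\Pi$, which has nonempty interior relative to the simplex on $\mathcal L$.
- **Option 2: $(P,Q)$-regular patterns.** Let $B_j^n$ count the participations of client $n$ in period $j$. For given $2\le Q\le P$, every period satisfies
$$\frac1N\sum_{n=1}^N\frac{P}{B_j^n}\le Q.\tag{3}$$

Option 1 permits any dependence over time, and any relation between a client's type and its objective. Option 2 also permits dependence across clients, and the rarely seen clients may change in every period. The parameter $Q$ bounds the mean inverse participation frequency, which also governs FedAU's rate.

**Main Results.** Under Option 1, call a weight rule *unbiased* if $\mathbb E_\lambda a=1$ for every $\lambda\in\mathcal L$. Define
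$$C_\pi(w):=\sum_{\lambda\in\mathcal L}\pi_\lambda\,\mathbb E_\lambda\Big[\sigma^2\sum_t w_t^2+\delta^2(1-a)^2\Big],\qquad V:=\inf_{w\text{ unbiased}}\ \max_{\pi\in\Pi}C_\pi(w),$$
with $V=\infty$ if no unbiased rule exists.

Let $R(N,d,S)$ be the minimax value of $\mathbb E\|\nabla f(\hat x)\|^2$ over $S$-bit algorithms. The worst case is taken over the quadratics (2), noise laws and type assignments that satisfy Assumptions 2 and 3 and Option 1.

**Theorem 1 (Optimality of weights).** *Fix $T,\mathcal L,\Pi$ and $\sigma,\delta,G>0$. Let $N,d\to\infty$ with $d=O(N)$. If $S=o(Nd)$, then*
$$\liminf\ N\cdot R(N,d,S)\ \ge\ V.$$
*If $V<\infty$, a normalized version of Algorithm 1 has error at most $(1+o(1))V/N$, using one accumulator of $O(d\log N)$ bits.*

Increasing the memory from one vector to $o(Nd)$ bits therefore gains nothing to first order. Neither does nonlinear processing, nor coordination among clients. The next result computes $V$ when there is a single law.

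**Theorem 2 (The optimal weights).** *Let $\mathcal L=\{\lambda\}$, where $B:=\sum_t\mathbb 1_t$ is not almost surely zero. Put $z_*=\sigma^2/\delta^2$, $z_{T+1}=z_*$ and $\mathbb 1_0=0$, and define*
$$z_t=\mathbb 1_t+\frac1{\mathbb E[\,1/z_{t+1}\mid \mathbb 1_1,\dots,\mathbb 1_t]},\qquad t=T,\dots,0.\tag{4}$$
*Then $V=\sigma^2/(z_0-z_*)$. An optimal rule is $w_t=\frac{z_0}{z_0-z_*}u_t$, where $u_t=\mathbb 1_t(1-\sum_{s<t}u_s)/z_t$.*

*Without a memory limit, the limiting minimax value $V_{\rm full}$ is given by the same formula with $z_0$ replaced by $1/\mathbb E[1/(B+z_*)]$. One vector per client attains it.*

The quantity $z_t$ acts as an effective number of remaining samples. A lightweight method takes a harmonic mean in every round, whereas a full-memory method takes it only once.

We now turn to Option 2, with bounds that hold for all $N$ and $d$.

**Theorem 3 (Error, memory and recurrence).** *Let $T=KP$, let $M\in\{1,\dots,N\}$, and put*
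$$r=\min\Big\{\frac NM,\frac PQ\Big\},\qquad \mathcal E=r^{1/K}\,\frac{\sigma^2Q}{NT}.$$

*(a) Under Assumption 2, on every $(P,Q)$-regular pattern, FedDC with $M(1+\lceil\log_2M\rceil)$ accumulators estimates $\nabla f(x)$ without bias and with variance at most $5e\,\mathcal E$. For $M=1$, the variance is at most $e\,\mathcal E$.*

*(b) For every algorithm with $Md$ bits, there are a $(P,Q)$-regular pattern and an instance (2) satisfying Assumptions 2 and 3 on which*
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac1{86}\min\Big\{\mathcal E,\ G^2,\ \frac{\delta^2}{Nr}\Big\}.$$

On the instances (2), each accumulator needs only $O(\log(NT(2+(G+\delta)/\sigma)))$ bits per coordinate (Appendix B.6). When $\mathcal E$ is the smallest term in (b), the two parts therefore match up to constants in the error and logarithms in the memory. The constants do not depend on $K$.

Storing a mean for each client gives variance at most $\sigma^2Q/(NT)$. For long periods, Theorem 3 replaces $N$ in this expression by
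$$M^{1/K}N^{1-1/K}.$$
After $\ln N$ periods, a single accumulator meets the full-memory guarantee up to the factor $e^2$.

Finally, we use FedDC for nonconvex optimization. Put $r=\min\{N,P/Q\}$ and, for $\rho\ge1$,
$$K_\rho:=\min\Big\{K\in\mathbb N_{\ge1}:\ \rho^{1/K}\frac{\sigma^2Q}{NKP}\le\epsilon^2\Big\}.$$
Let $D$ be the least power of two with $D\ge\max\{1,\ln r\}$. Run $x_{i+1}=x_i-Y_i/(4L)$ for $0\le i<J:=\lceil L\Delta/\epsilon^2\rceil$. Each $Y_i$ is computed on fresh periods with $c_0=P/Q$:

- If $D$ divides $i$, aggregate $g_n(x_i)$ by FedDC with parameters $(K_r,r)$.
- Otherwise, let $2^j$ be the largest power of two dividing $i$. Aggregate $g_n(x_i)-g_n(x_{i-2^j})$ with parameters $((j+1)^2K_1,\,4^j)$, and add the result to $Y_{i-2^j}$.

The output is a uniformly random $x_i$ with $i<J$. The second case uses two queries per participation. Nested gradient differences are due to Zhou et al. (2018), and a binary-tree version appears in Asi et al. (2021).

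**Theorem 4 (Nonconvex convergence).** *Suppose Assumptions 1 and 2 and Option 2 hold, and $\epsilon^2\le L\Delta$.*

*(a) The method stores $O(1+\log D)$ vectors, which is $O(\log\log N)$. It achieves $\mathbb E\|\nabla f(\hat x)\|^2\le40\epsilon^2$ within*
$$T=O\Big(\frac{L\Delta\,\sigma^2Q}{N\epsilon^4}+\frac{L\Delta\,P}{\epsilon^2}+PK_r\Big)\tag{5}$$
*rounds.*

*(b) If $\epsilon^2/(L\Delta)$ is below a universal constant, every algorithm with at most $\lfloor\sqrt N\rfloor d$ bits needs $\Omega(K_r)$ periods to give this guarantee. This holds even with two queries per participation.*

The first two terms of (5) are the guarantee of Malenia SGD on these patterns. The third adds at most $O(P\log N)$ rounds beyond them. When $\sigma^2Q/(NP)=\epsilon^2$ and $P\ge NQ$, it equals $\Theta(P\log N/\log\log N)$.

Compared with FedAU's guarantee, (5) removes $\delta^2$ from the leading term. It also needs no independence of participation, bounded heterogeneity or bounded gradients.

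## 5 Examples

**Bernoulli Participation.** With probability $p$, the harmonic mean $z$ in (4) increases by $pz/(z+1-p)$ in each backward step. Hence $V\sim\sigma^2/(pT)$ as $T\to\infty$. The inverse-probability weight $1/(pT)$ instead costs $(\sigma^2+(1-p)\delta^2)/(pT)$.

History-based weights are thus better even when $p$ is known. This is consistent with the experiments of Wang & Ji (2024), and with the known advantage of estimated propensity scores (Hirano et al., 2003).

**Departing Clients.** Suppose every client is present in round 1 and leaves permanently with probability $q$ after each round. For a present client, (4) iterates the increasing, bounded map $z\mapsto1+((1-q)/z+q/z_*)^{-1}$, starting from $z_*$. Its limit solves $(z-1)(z-z_*)=z_*/q$. Letting $T\to\infty$ and then $q\to0$ gives
$$V\sim\sigma\delta\sqrt q,\qquad V_{\rm full}\sim\sigma^2q\ln(1/q).$$
With full memory, the error falls almost inversely with the mean lifetime. For every lightweight algorithm, it falls at best with the square root of the mean lifetime.

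**Heterogeneous and Cyclic Participation.** For frequencies $p_n$, let $\bar Q=\frac1N\sum_n1/p_n$. A cyclic pattern satisfies (3) with $Q=\bar Q$ when $P$ is the cycle length. By a Chernoff bound, a Bernoulli pattern satisfies (3) with $Q=2\bar Q$, with probability at least $1-\alpha$, once $P\ge8\ln(NT/\alpha)/\min_np_n$.

## 6 Conclusion

For aggregation over many independent clients, choosing history-based weights is all that a lightweight algorithm can usefully do. The remaining gap to full memory can be large when clients leave. When they keep returning, discounted counts reduce the worst-case gap to a constant after logarithmically many periods. An exact counterpart of Theorem 1 for dependent clients remains open.

# Appendix

## A Additional Discussion

### A.1 Scope of the Results

The exact constants in Theorems 1 and 2 concern aggregation, or equivalently the quadratics (2), with $T$ fixed and $N\to\infty$. We do not claim exact constants for general nonconvex optimization.

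The lower bounds assume fresh gradient noise, so clients cannot replay old samples. FedDC takes $P$ and the bound $Q$ as inputs, but needs no individual participation statistics. Theorem 4(a) counts real vectors and does not use local model updates.

### A.2 Comparison with Existing Lower Bounds

Arjevani et al. (2023) show that, in sufficiently high dimension and for $\epsilon^2$ below a constant multiple of $L\Delta$, every randomized algorithm needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ stochastic gradients to find an $\epsilon$-stationary point.

Take identical clients that each participate $\lceil P/Q\rceil$ times per period. This pattern is regular and supplies $O(NP/Q)$ gradients per period. Thus $\Omega(L\Delta\sigma^2Q/(NP\epsilon^4))$ periods are necessary with any memory, matching the first term of (5). We do not prove a lower bound for the middle term.

## B Proofs

### B.1 A General Information Bound

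Fix $d'\le d$ and identify $\mathbb R^{d'}$ with a subspace of $\mathbb R^d$. Let $\phi_\rho$ be the density on $\mathbb R^{d'}$ proportional to $(1-\|x\|^2/\rho^2)_+^{\gamma}$, where $\gamma=1+\sqrt{d'}$. It is $C^1$ and compactly supported. Under $\phi_\rho$, the variable $u=\|x\|^2/\rho^2$ has law $\mathrm{Beta}(d'/2,\gamma+1)$. Therefore
$$\mathbb E\|\nabla\ln\phi_\rho\|^2=\frac{4\gamma^2}{\rho^2}\,\mathbb E\frac{u}{(1-u)^2}=\frac{\kappa d'^2}{\rho^2},\qquad \kappa:=\Big(1+\frac{2\gamma}{d'}\Big)\frac\gamma{\gamma-1}.\tag{6}$$
Here $\kappa\le10$, and $\kappa\to1$ as $d'\to\infty$.

We use random instances of (2) built as follows.

- A finite-valued random variable $\chi$ determines the pattern, a real matrix $\Gamma$, and a real vector $\alpha$.
- Finitely many vectors $\zeta_i\sim\phi_{\rho_i}$ are independent of one another and of $\chi$. We set $\theta_n=\sum_i\Gamma_{ni}\zeta_i$.
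- The oracle returns $Lx-X_t^n$, where $X_t^n=\theta_n+\sigma\xi_t^n/\sqrt{d'}$. The $\xi_t^n$ are fresh standard Gaussians in $\mathbb R^{d'}$.

Put $v=\Gamma\alpha$, $\bar v=\frac1N\sum_nv_n$ and $v^{(t)}=(\mathbb 1_t^nv_n)_{n\le N}$.

**Lemma B.1.** *For each $t$, let $\mathcal G_t$ be a sub-$\sigma$-field of the one generated by $(\chi,\zeta)$, such that $\theta$ and the pattern through round $t$ are $\mathcal G_t$-measurable. Every $S$-bit algorithm satisfies $\mathbb E\|\nabla f(\hat x)\|^2\ge(\mathbb E\bar v)^2/\mathcal I$, where*
$$\mathcal I=\kappa\sum_i\frac{\mathbb E\alpha_i^2}{\rho_i^2}+\frac1{\sigma^2}\sum_t\mathbb E\Big[\big\|\mathbb E[v^{(t)}\mid\mathcal G_t]\big\|^2+\frac{2S}{d'}\big\|\mathrm{Cov}(v^{(t)}\mid\mathcal G_t)\big\|_{\rm op}\Big].$$

The predictable part of $v$ is charged in full. The unpredictable part is charged only in proportion to the memory.

*Proof.* It suffices to treat each fixed seed. Let $\hat\theta$ be the projection of $L\hat x$ onto $\mathbb R^{d'}$, and let $\bar\theta=\frac1N\sum_n\theta_n$. Then $\|\nabla f(\hat x)\|\ge\|\hat\theta-\bar\theta\|$. The estimate $\hat\theta$ is a function of the pattern and the $X_t^n$. It takes finitely many values, so it is bounded.

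*Step 1: Integration by parts.* Given $\chi$, let $p$ be the joint density of $\zeta$ and the observations. Applying $\sum_i\alpha_i\nabla_{\zeta_i}$ to $\ln p$ gives
$$W=\sum_i\alpha_i\nabla\ln\phi_{\rho_i}(\zeta_i)+\frac{\sqrt{d'}}\sigma\sum_{t,n}v_n^{(t)}\xi_t^n.$$
With the observations held fixed, $\hat\theta$ does not depend on $\zeta$. Coordinatewise integration by parts therefore yields
$$\mathbb E\langle\hat\theta-\bar\theta,W\rangle=d'\,\mathbb E\bar v.\tag{7}$$

*Step 2: Conditioning on the states.* Let $\mathcal H_t$ be generated by $\chi,\zeta,Z_1,\dots,Z_t$. Given $\theta$, $Z_{t-1}$ and the pattern through round $t$, the state update partitions the range of $\xi_t=(\xi_t^n)_n$ into at most $2^S$ cells. Let $m_t=(m_t^n)_n$ be the Gaussian mean of the cell containing $\xi_t$.

Given $(\chi,\zeta)$, prescribing all states restricts $(\xi_1,\dots,\xi_T)$ to a product of such cells. Hence $\mathbb E[\xi_t\mid\mathcal H_T]=m_t$. Also, $m_t$ is $\mathcal H_t$-measurable and $\mathbb E[m_t\mid\mathcal H_{t-1}]=0$. The prior scores are $\mathcal H_0$-measurable, and they are independent and centered given $\chi$. Orthogonality and (6) give
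$$\mathbb E\big\|\mathbb E[W\mid\mathcal H_T]\big\|^2=\kappa d'^2\sum_i\frac{\mathbb E\alpha_i^2}{\rho_i^2}+\frac{d'}{\sigma^2}\sum_t\mathbb E\Big\|\sum_nv_n^{(t)}m_t^n\Big\|^2.\tag{8}$$

*Step 3: Using the memory limit.* If a cell has Gaussian probability $q$ and mean $m$, Jensen's inequality gives
$$e^{\|m\|^2}\le\mathbb E[e^{\langle m,\xi_t\rangle}\mid\text{cell}]\le e^{\|m\|^2/2}/q.$$
Thus $\|m\|^2\le2\ln(1/q)$. A partition into $2^S$ cells has entropy at most $S\ln2$, so $\mathbb E[\|m_t\|^2\mid\mathcal G_t]\le2S$.

Given $\mathcal G_t$, the vector $m_t$ depends only on $\xi_1,\dots,\xi_t$. It is therefore conditionally independent of $v^{(t)}$. Write $\hat v$ and $\Sigma$ for the conditional mean and covariance of $v^{(t)}$. Then
$$\begin{aligned}\mathbb E\Big[\Big\|\sum_nv_n^{(t)}m_t^n\Big\|^2\,\Big|\,\mathcal G_t\Big]&=\mathbb E\Big[\Big\|\sum_n\hat v_nm_t^n\Big\|^2+\sum_{n,n'}\Sigma_{nn'}\langle m_t^n,m_t^{n'}\rangle\,\Big|\,\mathcal G_t\Big]\\&\le d'\|\hat v\|^2+2S\|\Sigma\|_{\rm op}.\end{aligned}$$
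The first term was bounded by Jensen's inequality, replacing $m_t$ with $\xi_t$.

Hence (8) is at most $d'^2\mathcal I$. Since $\hat\theta-\bar\theta$ is $\mathcal H_T$-measurable, we may replace $W$ in (7) by $\mathbb E[W\mid\mathcal H_T]$. Cauchy–Schwarz finishes the proof. ∎

With $I$ queries per participation, the score contains the sum of $I$ noise vectors for each client. This sum is $\sqrt I$ times a standard Gaussian projection of the round's noise. Projection does not increase the norm of a cell mean, so the lemma holds with $\sigma^2/I$ in place of $\sigma^2$.

### B.2 Proof of Theorem 1

**Upper bound.** The function $\max_\pi C_\pi$ is continuous and coercive in the weights of histories that can occur. If $V<\infty$, it therefore has an unbiased minimizer $w$. With $\bar a=\frac1N\sum_na_n$, Algorithm 1 satisfies
$$Y-\bar a\nabla f=\frac1N\sum_{n,t}w_t^n(g_n-\nabla F_n)+\frac1N\sum_n(a_n-1)(\nabla F_n-\nabla f).$$
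The noise terms are martingale differences given the pattern. The variables $a_n-1$ are independent and centered. Hence $\mathbb E\|Y-\bar a\nabla f\|^2\le V/N$.

Return $Y/\bar a$ if $|\bar a-1|\le N^{-1/3}$, and return zero otherwise. The $a_n$ are bounded, so Hoeffding's inequality bounds the probability of the second case by $e^{-\Omega(N^{1/3})}$. Its loss is at most $G^2$. The error is thus at most $(1+o(1))V/N$. Section B.6 gives the bit count.

**Lower bound.** Write $\mathcal F_t$ for the $\sigma$-field of one client's indicators through round $t$.

*Step 1: A dual solution.* Suppose $V<\infty$. The cost $C_\pi(w)$ is continuous, convex in $w$ and linear in $\pi$, and $\Pi$ is compact and convex. By the minimax theorem,
$$V=\max_{\pi\in\Pi}\ \min_{w\text{ unbiased}}C_\pi(w).$$
The inner minimum is concave and nonnegative in $\pi$. We may therefore choose an interior point $\pi$ whose inner minimum $C$ is arbitrarily close to $V$. Let $w$ attain this minimum.

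Draw $\lambda\sim\pi$, and then draw a sequence from $\lambda$. Let $2\mu_\lambda$ be Lagrange multipliers for the linear constraints $\pi_\lambda(\mathbb E_\lambda a-1)=0$. Put
$$b=\delta^2(1-a),\qquad v=b+\mu_\lambda.$$
The first-order condition is $\sigma^2w_t=\mathbb 1_t\,\mathbb E[v\mid\mathcal F_t]$. It gives $\mathbb E[va]=\sigma^2\,\mathbb E\sum_tw_t^2$. Unbiasedness gives $\mathbb E[v(1-a)]=\delta^2\,\mathbb E(1-a)^2$. Consequently,
$$\mathbb Ev=C,\qquad \frac{\mathbb Eb^2}{\delta^2}+\frac1{\sigma^2}\sum_t\mathbb E\big[\mathbb 1_t(\mathbb E[v\mid\mathcal F_t])^2\big]=C.\tag{9}$$

If $V=\infty$, take any interior $\pi$. It lies outside the range of the linear map $w\mapsto(\pi_\lambda\mathbb E_\lambda a)_\lambda$. Choose $\mu$ orthogonal to this range with $\langle\mu,\pi\rangle=1$, and put $b=0$ and $v=\mu_\lambda$. Then $\mathbb Ev=1$, while the left side of the second identity in (9) is zero.

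*Step 2: The prior.* Choose integers $d'\to\infty$ with $S/N=o(d')$ and $d'=o(d)$. Then $d'=o(N)$. Put $\rho=(Nd')^{-1/4}$, so that $N\rho^2\to\infty$ and $d'\rho^2\to0$. Fix $0<\eta<\min\{\delta/3,G/2\}$.

Draw the types independently from $\pi$, and draw each sequence from its type. Let
$$\theta_n=\zeta_n+h_{\lambda_n},\qquad \zeta_n\sim\phi_{\delta-3\eta},\qquad h_\lambda\sim\phi_\rho.$$
Let $\bar\zeta$ be the mean of the $\zeta_n$. For large $N$, the instance is admissible whenever $\|\bar\zeta\|\le\eta$ and the type fractions lie in $\Pi$. Since $\mathbb E\|\bar\zeta\|^4\le3\delta^4/N^2$ and $\pi$ is interior, this fails with probability $O(N^{-2})$.

We may assume $\|L\hat x\|\le G$, because projection cannot hurt on admissible instances. The loss is then bounded on all instances. So the inadmissible ones contribute $O(N^{-2})$ to the average risk.

Apply Lemma B.1 with coefficient $b_n$ on $\zeta_n$ and $\mu_\lambda$ on $h_\lambda$. Each $v_n$ is then a copy of $v$. Let $\mathcal G_t$ be generated by $h$, $\theta$ and the pattern through round $t$. Clients are conditionally independent given $\mathcal G_t$. The covariance in the lemma is therefore diagonal, with norm at most $\|v\|_\infty^2$.

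*Step 3: The objectives reveal almost nothing about the types.* By (6) and rotational symmetry, shifting $\phi_{\delta-3\eta}$ by a vector of length at most $\rho$ changes it in $L^1$ by at most
$$\rho\sqrt{\kappa d'}/(\delta-3\eta)=o(1).$$
Consider the joint law of $h$, $\theta_1$, and the first client's type and sequence. It is within $o(1)$ in total variation of a law under which $(h,\theta_1)$ is independent of the type and sequence.

For any $\sigma$-field $\mathcal G\supseteq\mathcal F_t$,
$$\mathbb E\big[\mathbb 1_t(\mathbb E[v\mid\mathcal G])^2\big]=\sup_\psi\ \mathbb E\big[\mathbb 1_t(2v\psi-\psi^2)\big],$$
where $\psi$ ranges over $\mathcal G$-measurable functions bounded by $\|v\|_\infty$. The right side is Lipschitz in total variation. Hence conditioning on $(h,\theta_1)$ in addition to $\mathcal F_t$ changes each summand in (9) by $o(1)$.

*Step 4: Conclusion.* We have shown that
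$$\frac{\mathcal I}N\le\frac{\kappa\,\mathbb Eb^2}{(\delta-3\eta)^2}+\frac{\kappa\|\mu\|^2}{N\rho^2}+\frac1{\sigma^2}\sum_t\mathbb E\big[\mathbb 1_t(\mathbb E[v\mid\mathcal F_t])^2\big]+\frac{2ST\|v\|_\infty^2}{\sigma^2Nd'}+o(1).$$
The second and fourth terms tend to zero, and $\kappa\to1$. If $V<\infty$, (9) gives $\liminf NR\ge C(1-3\eta/\delta)^2$. Now let $\eta\to0$ and $C\to V$. If $V=\infty$, then $\mathcal I/N\to0$ and $\mathbb E\bar v=1$, so $NR\to\infty$. ∎

### B.3 Proof of Theorem 2

First minimize
$$U(u)=\mathbb E\Big[\sigma^2\sum_tu_t^2+\delta^2\Big(1-\sum_tu_t\Big)^2\Big]$$
over all weight rules, without the unbiasedness constraint. This is a scalar linear-quadratic control problem, of a kind familiar from optimal liquidation (Kratz & Schöneborn, 2014).

We have $\min_u\{u^2+(y-u)^2/z\}=y^2/(1+z)$, attained at $u=y/(1+z)$. Backward induction then shows that, with weight $y$ remaining and $\mathbb 1_t$ observed, the optimal remaining cost is $\sigma^2y^2/z_t$. Thus $\min U=\sigma^2/z_0$, and the stated $u$ attains it.

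A rule with nonzero expected total weight can be written as $u=sw$ with $w$ unbiased. Writing $C(w)$ for its cost, we get
$$U(sw)=s^2C(w)+\delta^2(1-s)^2.$$
The minimum over $s$ is $(1/C(w)+1/\delta^2)^{-1}$, attained at $s=\delta^2/(C(w)+\delta^2)$. Rules with expected total zero cost at least $\delta^2$ and are not optimal. Hence $z_0/\sigma^2=1/V+1/\delta^2$. This gives the formulas for $V$ and $w$.

If the weights may depend on the whole sequence, the same calculation gives $u_t=\mathbb 1_t/(B+z_*)$ and the value $V_{\rm full}$. These weights are equal across a client's participations, so one stored sum per client implements them. The upper bound of Section B.2 applies unchanged.

For the matching lower bound, repeat Section B.2 with the whole sequence in $\mathcal F_t$ and the whole pattern in $\mathcal G_t$. With one type, the covariance term is then zero, whatever $S$ is. ∎

### B.4 Proof of Theorem 3

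**Lemma B.2.** *For a client with period counts $B_1,\dots,B_K\ge1$, Algorithm 2 satisfies $0\le a\le1$ and*
$$\sum_tw_t^2\le\frac\beta{K^2}\Big(\frac1{c_0}+\sum_{j<K}\frac1{B_j}\Big).$$
*If $B_K\ge c_0/r$, then $a=1$.*

*Proof.* The count at the end of period $j$ is $c_j=c_{j-1}/\beta+B_j\ge B_j$. Before truncation by $y$, the weights sum to
$$\frac1K\sum_{j=1}^K\ln\frac{\beta c_j}{c_{j-1}}=1+\frac1K\ln\frac{rc_K}{c_0}.$$
The total $a$ is the minimum of this number and one, which proves the claims about $a$.

By Cauchy–Schwarz, $\ln^2(1+1/c)\le\int_c^{c+1}z^{-2}\,dz$. The squared weights in period $j$ therefore sum to at most $\beta/(K^2c_{j-1})$. Summing over $j$ finishes the proof. ∎

Take $c_0=P/Q$ and any $r\ge1$. On a regular pattern, the lemma gives
$$\frac1{N^2}\sum_{n,t}(w_t^n)^2\le e\,r^{1/K}\frac Q{NKP},\qquad \#\{n:a_n<1\}<\frac Nr.\tag{10}$$
The second bound follows from (3), because an unfinished client has $P/B_K^n>Qr$. All clients finish if $r\ge N$. They also all finish if $r\ge P/Q$, since $B_K^n\ge1$.

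**Proof of (a).** If $M=1$ or $r=P/Q$, then (10) proves the claim with one accumulator.

Otherwise $r=N/M$. Split the clients into $M$ groups of size at most $2r$. Each group $H$ keeps one accumulator for each initial count
$$c_0=2^{-i}P/Q,\qquad 0\le i\le\lceil\log_2M\rceil.$$
At the end, it selects the largest of these with $c_0\le r\min_{n\in H}B_K^n$. Such a value exists because (3) implies $B_K^n\ge P/(NQ)$.

The selection depends only on the pattern, and every client in $H$ finishes in the selected accumulator. The sum of the selected accumulators is therefore unbiased. By maximality of $c_0$,
$$\frac{|H|}{c_0}\le\frac{|H|Q}P+\frac{2|H|}{r\min_{n\in H}B_K^n}\le\frac{|H|Q}P+4\sum_{n\in H}\frac1{B_K^n}.$$
Lemma B.2 and (3) now give
$$\sum_{n,t}(w_t^n)^2\le\frac{\beta(K+4)NQ}{K^2P}\le\frac{5\beta NQ}T.$$
Multiplying by $\sigma^2/N^2$ proves (a).

**Proof of (b).** Put
$$k=\lceil N/r\rceil,\qquad \Lambda=(N/k)^{1/K},\qquad N_j=\lceil N\Lambda^{-j}\rceil,\qquad \ell_j=\Big\lceil\frac{2PN_j}{NQ}\Big\rceil.$$
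Then $k\ge\max\{M,NQ/P\}$ and $\Lambda\ge r^{1/K}/2$. Also $N_j/N_{j-1}\le2/\Lambda$ and $\ell_j\le\min\{P,\,3PN_j/(NQ)\}$.

Let $U_0$ contain all clients, and let $U_j$ be a uniformly random $N_j$-subset of $U_{j-1}$. In period $j$, clients in $U_j$ participate only in the first $\ell_j$ rounds. All other clients participate throughout. Every such pattern is regular, since the left side of (3) is at most
$$1+\frac{N_jP}{N\ell_j}\le1+\frac Q2\le Q.$$

Take $d'=d$ and $\theta_n=\zeta_n-\bar\zeta+\zeta_0$. Here $\zeta_1,\dots,\zeta_N\sim\phi_{\delta/2}$ have mean $\bar\zeta$, and $\zeta_0\sim\phi_G$. Every such instance is admissible. Set $\alpha_n=\mathbb 1\{n\in U_K\}$ and $\alpha_0=k/N$. Then $v$ is the indicator of $U_K$, and $\bar v=k/N$.

During the first $\ell_j$ rounds of period $j$, everyone participates. For these rounds, let $\mathcal G_t$ be generated by $\theta,U_1,\dots,U_{j-1}$. Given $\mathcal G_t$, the set $U_K$ is a uniform $k$-subset of $U_{j-1}$. Therefore
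$$\big\|\mathbb E[v^{(t)}\mid\mathcal G_t]\big\|^2=\frac{k^2}{N_{j-1}},\qquad \big\|\mathrm{Cov}(v^{(t)}\mid\mathcal G_t)\big\|_{\rm op}\le\frac k{N_{j-1}}.$$
In all other rounds $v^{(t)}=0$. Since $M\le k$, the sum over rounds in Lemma B.1 is at most
$$\sum_{j=1}^K\frac{3k^2\ell_j}{N_{j-1}}\le\frac{18k^2T}{NQ\Lambda}.$$
Using $\kappa\le10$ and $k\ge N/r$, the average risk is at least
$$\Big(\frac{40N^2}{k\delta^2}+\frac{10}{G^2}+\frac{18NT}{\sigma^2Q\Lambda}\Big)^{-1}\ge\Big(\frac{40Nr}{\delta^2}+\frac{10}{G^2}+\frac{36}{\mathcal E}\Big)^{-1}.$$
Some fixed pattern and instance have at least this risk. ∎

### B.5 Proof of Theorem 4

**Proof of (a).** Fix the pattern, so that all weights are deterministic.

For each bit $j$ set in $i\bmod D$, let $i_j$ be $i$ with its bits below $j$ cleared. Then $Y_i$ is the sum of one full estimate and, for each such $j$, one difference estimate between $x_{i_j-2^j}$ and $x_{i_j}$. Write $Y_i-\nabla f(x_i)=\nu_i+b_i$, where $\nu_i$ collects the oracle noise and $b_i$ comes from unfinished clients.

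*Noise.* The noises of distinct estimates are orthogonal. A difference of two answers has variance at most $2\sigma^2$, and $4^{j/(j+1)^2}\le\sqrt2$. By (10),
$$\mathbb E\|\nu_i\|^2\le e\epsilon^2\Big(1+2\sqrt2\sum_{j\ge0}(j+1)^{-2}\Big)\le16\epsilon^2.$$

*Bias.* Every client finishes in a full estimate. At level $j$, the unfinished fraction is at most $4^{-j}$. Smoothness and the step size $1/(4L)$ give
$$\|b_i\|\le\frac14\sum_j4^{-j}\sum_{s=i_j-2^j}^{i_j-1}\|Y_s\|.$$
The coefficients $4^{-j}$ in this double sum total at most 2. For fixed $j$, each $s$ occurs for at most $2^j$ values of $i$. Cauchy–Schwarz yields
$$\sum_{i<J}\|b_i\|^2\le\frac2{16}\sum_{j\ge0}2^{-j}\sum_{s<J}\|Y_s\|^2=\frac14\sum_{s<J}\|Y_s\|^2.$$

*Descent.* Smoothness implies
$$\|\nabla f(x_i)\|^2\le8L\big(f(x_i)-f(x_{i+1})\big)-\tfrac34\|Y_i\|^2+2\|\nu_i\|^2+2\|b_i\|^2.$$
After summing, the negative term absorbs the bias. Thus
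$$\frac1J\sum_{i<J}\mathbb E\|\nabla f(x_i)\|^2\le\frac{8L\Delta}J+32\epsilon^2\le40\epsilon^2.$$

*Rounds and memory.* By definition, $K_r\le\max\{\lceil\ln r\rceil,3K_1\}\le3DK_1$. There are at most $1+J/D$ full estimates and at most $J/2^j$ estimates at level $j$. The number of periods is therefore at most
$$K_r+3JK_1+JK_1\sum_{j\ge0}\frac{(j+1)^2}{2^j}=K_r+15JK_1.$$
Since $K_1\le1+\sigma^2Q/(NP\epsilon^2)$, this proves (5).

Only the pairs $(x,Y)$ at the latest multiple of $D$ and at the indices $i_j$ are needed later. The output index can be drawn in advance. So $O(1+\log D)$ vectors suffice.

**Proof of (b).** Take $x_0=0$ and $G^2=2L\Delta$ in (2), so that Assumption 1 holds. Let $M=\lfloor\sqrt N\rfloor$. Then $\min\{N/M,P/Q\}\ge\sqrt r$.

Suppose an algorithm gives the guarantee within $K$ periods. Apply Theorem 3(b) with $\delta$ large, and with $\sigma^2/2$ to allow for two queries. If $40\epsilon^2<2L\Delta/86$, we obtain
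$$r^{1/(2K)}\frac{\sigma^2Q}{NKP}\le6880\,\epsilon^2.$$
Thus $6880K$ satisfies the inequality defining $K_r$, and $K\ge K_r/6880$. ∎

### B.6 Finite Precision

Consider either aggregation scheme above on an instance (2). It has $m$ accumulators, whose exact values always have second moment at most $A^2$. Its output is a sum of some of these, multiplied by a factor of at most 2.

Store each accumulator as the nearest point of an $\eta$-net of the ball of radius $H+T\eta$. This takes $O(d\log(2+T+H/\eta))$ bits. By Markov's inequality and a union bound, all exact values have norm at most $H$, except with probability $mTA^2/H^2$. In that case, each stored value stays within $T\eta$ of its exact value.

Project the final estimate onto the ball of radius $G$. The root-mean-square error then exceeds that of the exact scheme by at most
$$2mT\eta+2GA\sqrt{mT}/H.$$

In Theorem 1, $m=1$ and $A=O(1)$, so $H=1/\eta=N$ suffices. In Theorem 3, $m\le2N^2$ and $A\le G+\delta+\sigma$. Taking $H/\sigma$ and $\sigma/\eta$ to be sufficiently large fixed powers of $NT(2+(G+\delta)/\sigma)$ makes the added error at most $\sigma/\sqrt{NT}$. These choices give the stated bit counts. ∎
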